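\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{What Does Federated Learning with Batch Normalization Learn\\ on Non-IID Data? The Classifier of a Single Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization (BN) can cost federated learning (FL) half of its testing accuracy when the clients hold non-i.i.d.\ data. The available theory bounds a deviation of the gradients, which does not say what the trained model predicts. In this paper, we determine these predictions. We study a feature extractor of any depth with noisy output, followed by a wide BN layer and a classifier, in the limit of large mini-batches. We prove that, barring ties, \texttt{FedAvg} trained to convergence deploys the classifier of a single client. The network learns to recognize the client from the batch statistics, and the client under which the aggregated statistics are least improbable decides every prediction. The testing accuracy is then at most the share of the classes held by that client, even if the aggregated statistics converge to the exact global ones. The optimization error has a sharp exponential threshold: below it every solution collapses in this way, and above it the training loss is compatible with any deployed classifier. The same analysis covers \texttt{FedTAN}, which synchronizes one of every $E$ local steps and so retains most of the gradient deviation. With global test statistics, it deploys the Bayes classifier of the features until $E$ reaches a threshold that is exponential in the batch size.
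\end{abstract}

\section{Introduction}

In federated learning (FL), a server and several clients train one model without pooling their data. The standard algorithm, \texttt{FedAvg} \cite{mcmahan}, alternates between $E$ local updating steps and an averaging of the local models. When the network contains batch normalization (BN) \cite{bn}, each client normalizes with the statistics of its own mini-batches, and the deployed model uses an average of these statistics. On non-i.i.d.\ data, this combination performs poorly. For instance, Wang, Shi and Chang \cite{wang} split CIFAR-10 among five clients with two classes each and saw the accuracy of ResNet-20 fall from 91.5\% to 45.9\%.

They attributed the loss to the deviation between local and centralized gradients. Their algorithm, \texttt{FedTAN}, removes this deviation from the first local step of each iteration and reaches 87.7\%. However, their experiments use $E=5$, so four steps out of five still follow the deviated gradient. Removing a fifth of the deviation thus removes nine tenths of the damage. To understand both the failure and the repair, one needs to know which classifier these algorithms deploy.

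\subsection{Related Works}

Firstly, several works studied BN as an optimization problem. The analysis in \cite{wang} bounds the gradient norm of \texttt{FedAvg} in terms of an assumed bound on the deviation, and \cite{quintana} extends it to methods with control variates. For linear networks trained on a fixed partition into batches, \cite{wuyunsra} proves convergence to the optimum of a distorted regression risk and gives conditions for divergence in classification. These results concern training objectives and do not identify the predictions of a nonlinear network with aggregated statistics.

Secondly, other works examined the statistics themselves. The mismatch between training and testing statistics was observed in \cite{hsieh}. The work in \cite{guerraoui} illustrates how local centering superposes separable classes, and both \cite{guerraoui} and \cite{hbn} aggregate variances by the law of total variance as part of new normalization layers. \texttt{FixBN} \cite{fixbn} and \texttt{FedTAN-II} \cite{wang} freeze the statistics after a first training stage. The evidence on the accuracy of these methods is experimental.

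Thirdly, it is known from centralized experiments that BN lets a network exploit the composition of its mini-batch \cite{renorm,hajaj,wujohnson}. This idea is our starting point. We also draw on the classical principle that a Bayesian posterior, given data that fit none of its hypotheses, concentrates on the least implausible one \cite{berk}. To our knowledge, the resulting collapse of federated models has not been identified before.

\subsection{Contributions}

We characterize the deployed model of every sufficiently accurate minimizer of the federated objective. The data distributions on a compact input set are arbitrary, and so are the optimizer and the depth of the feature extractor. The features carry Gaussian noise of any fixed positive size, and the last block of the network has unrestricted width.

\begin{enumerate}
\item[(1)] \textbf{Collapse to a single client:} Each client assigns a large-deviation rate to the deployed statistics. The deployed model approaches the classifier that the client with the smallest rate would learn alone (Theorem~\ref{thm:main}(a)). For five clients with two classes each, the limiting accuracy is at most 20\%.
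\item[(2)] \textbf{Sharp threshold in the optimization error:} Let $b$ be the batch size and $I^\star$ the smallest rate. The collapse is forced when the excess training loss is exponentially smaller than $e^{-bI^\star}$. When an exponentially larger excess is allowed, the deployed classifier is arbitrary (Theorem~\ref{thm:main}(b)).
\item[(3)] \textbf{Guarantee for \texttt{FedTAN}:} The synchronized step acts as an additional client whose rate is zero at the global statistics. It therefore yields the Bayes classifier for every fixed $E$, and we find the exact exponential growth of $E$ at which it loses control (Theorem~\ref{thm:tan}). One step with frozen statistics also suffices and needs no layer-wise communication (Theorem~\ref{thm:frozen}).
\end{enumerate}

\textbf{Synopsis:} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:relation} treats the i.i.d.\ case and the question of ties. Section~\ref{sec:repair} analyzes the remedies, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

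\section{Federated Learning with Batch Normalization}\label{sec:model}

\subsection{Batch Normalization}

Inputs lie in a compact set $\mathcal X$ of a Euclidean space, and labels lie in $[K]=\{1,\dots,K\}$. Client $i\in[N]$ has a distribution $P_i$ on $\mathcal X\times[K]$, which may be that of a finite dataset, and a weight $p_i>0$, with $\sum_i p_i=1$. The global distribution is $P_0=\sum_i p_iP_i$. The same symbols denote the input marginals.

The network consists of a \emph{trunk} and a \emph{head}. The trunk has fixed weights (see Remark~\ref{rem:trunk} for trained ones) and any number of BN layers, possibly none. Let $S(\nu)$ collect the means and variances of these layers when the trunk runs in training mode on an input distribution $\nu$. Let $h(x;S)\in\R^d$ be its output when they normalize with $S$.

\begin{assumption}\label{ass:trunk}
The map $\nu\mapsto S(\nu)$ is weakly continuous with values in a compact convex set $\mathcal S$, the map $h$ is continuous on $\mathcal X\times\mathcal S$, and $\|h(x;S(\nu))-h(x;S(\nu'))\|\le\Lambda\operatorname{TV}(\nu,\nu')$ for a constant $\Lambda$.
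\end{assumption}

This assumption is in force throughout. It holds for every trunk made of locally Lipschitz layers and BN layers with $\epsilon>0$, including ResNets. Indeed, by induction over the BN layers, the input to each one is bounded, continuous in $x$ and Lipschitz in the earlier statistics. Its mean and variance are therefore weakly continuous in $\nu$ and Lipschitz in total variation.

Given a batch $(x_k,y_k)_{k=1}^n$ with empirical input distribution $\hat\nu$, the features and their statistics are
\begin{equation}\label{eq:features}
z_k=h(x_k;S(\hat\nu))+\tau\xi_k,\qquad
\hat m=\frac1n\sum_k z_k,\qquad
\hat\Sigma=\frac1n\sum_k(z_k-\hat m)(z_k-\hat m)^T,
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and $\tau>0$ is fixed. For a deep trunk, this is a noise layer. For $h(x)=x$, it can be read as a model of the data, which includes Gaussian mixtures with a common isotropic covariance.

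The head applies a linear layer, a BN layer, and a softmax classifier with one hidden ReLU layer. Both widths are unrestricted. Its $j$-th BN channel outputs
\begin{equation}\label{eq:channel}
\gamma_j\frac{w_j^Tu}{\sqrt{w_j^T\Sigma w_j+\epsilon}}+\beta_j,
\end{equation}
where $\epsilon>0$ and, during training, $(u,\Sigma)=(z_k-\hat m,\hat\Sigma)$. A head is thus a map $g(u,\Sigma)$ into the probability vectors on $[K]$, with entries $g(y\,|\,u,\Sigma)$.

Let $m(\nu)$ and $V(\nu)$ be the mean and covariance of $h(x;S(\nu))$ for $x\sim\nu$. For growing i.i.d.\ batches from $P_i$, the triple $(S(\hat\nu),\hat m,\hat\Sigma)$ converges in probability to
\[
(S_i,m_i,\Sigma_i)\triangleq\big(S(P_i),\,m(P_i),\,V(P_i)+\tau^2\Id\big).
\]

\subsection{Federated Learning Algorithms}

We call $i=0,\dots,N$ the \emph{sources}. Source $i$ draws i.i.d.\ batches from $P_i$ of size $b_i=\lceil\kappa_ib\rceil\ge2d+4$, where the $\kappa_i>0$ are fixed. Its training loss is $F_i(g)=\Ex[-\log g(y_1\,|\,z_1-\hat m,\hat\Sigma)]$. We study the objective and the excess loss
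\begin{equation}\label{eq:objective}
F(g)=\sum_i\pi_iF_i(g),\qquad \mathcal E(g)=F(g)-\inf_{\text{heads }g'}F(g'),
\end{equation}
where $\pi$ is a probability vector and sources of weight zero are omitted.

\begin{enumerate}
\item[(i)] \textbf{\texttt{FedAvg+BN}:} All $E$ local steps use local batches. Here $\pi_0=0$ and $\pi_i=p_i$.
\item[(ii)] \textbf{\texttt{FedTAN}:} In the first step, layer-wise aggregation makes the weighted average of the clients' gradients equal to the gradient on a pooled batch. The other $E-1$ steps use local batches. Here $\pi_0=1/E$ and $\pi_i=(1-1/E)p_i$. We model the pooled batch as i.i.d.\ from $P_0$, whereas the experiments in \cite{wang} take a fixed number of samples from each client.
\end{enumerate}

Our theorems apply to any method that makes $\mathcal E$ small. The next property shows that the two algorithms themselves can do so.

\begin{property}\label{prop:train}
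Fix $b$, $E$ and $\delta>0$. Draw the parameters of the BN channels, and those of the hidden units, i.i.d.\ from distributions of full support. Train the output layer by either algorithm for $R$ iterations with learning rate $R^{-1/2}$. If the BN width, then the hidden width, and then $R$ are chosen large enough, the averaged iterate satisfies $\mathcal E\le\delta$ with probability at least $1-\delta$.
\end{property}

\emph{Proof:} see Appendix~\ref{app:train}.

\subsection{Deployed Model}

For inference, the network receives statistics $(\bar S,\bar m,\bar\Sigma)$. The trunk uses $\bar S$, and channel $j$ of the head uses the mean $w_j^T\bar m$ and the variance $w_j^T\bar\Sigma w_j$. A \emph{test point} is a pair $(x,\zeta)\in\mathcal X\times\R^d$, where $\zeta$ is the feature noise, which is zero if the noise layer is switched off. The deployed prediction is
\[
g(\bar u,\bar\Sigma),\qquad \bar u=h(x;\bar S)+\zeta-\bar m.
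\]

\begin{definition}\label{def:adm}
Random statistics $(\bar S,\bar m,\bar\Sigma)$ with $\bar S\in\mathcal S$ are \textbf{admissible with limit} $(S^\star,m^\star,\Sigma^\star)$ if they converge to this limit in probability as $b\to\infty$, if $\Sigma^\star\succ0$, and if the pair $(\bar m,\bar\Sigma)$ has, conditionally on $\bar S$, a density bounded by a constant $M_b=e^{o(b)}$.
\end{definition}

An \emph{averaging rule} takes independent fresh batches $t=1,2,\dots$ from prescribed sources $i(t)$. With weights $\lambda_t\ge0$ that sum to one and do not depend on $b$, it sets
\begin{equation}\label{eq:avg}
(\bar S,\bar m,\bar\Sigma)=\sum_t\lambda_t\big(S(\hat\nu_t),\hat m_t,\hat\Sigma_t\big).
\end{equation}
Channel means and variances are linear in $(\hat m,\hat\Sigma)$, so this is ordinary channel-wise averaging. At the final weights, the moving average of \texttt{FedAvg+BN} with momentum $\rho$ is such a rule. It gives weight $p_i\rho(1-\rho)^k$ to the batch of client $i$ at lag $k$. Recalibration on a pooled batch is another example.

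\begin{property}\label{prop:adm}
Every averaging rule is admissible, with limit $\sum_t\lambda_t(S_{i(t)},m_{i(t)},\Sigma_{i(t)})$. It remains admissible if the total-variance correction $\sum_t\lambda_t(\hat m_t-\bar m)(\hat m_t-\bar m)^T$ is added to $\bar\Sigma$.
\end{property}

\emph{Proof:} see Appendix~\ref{app:adm}.

\section{Which Model Does FL with BN Deploy?}\label{sec:main}

\subsection{Client Identification under BN}

Let $q_i(y,u,\Sigma)$ be the density of $(y_1,z_1-\hat m,\hat\Sigma)$ under source $i$, with marginals $q_i(u,\Sigma)$ and $q_i(\Sigma)$. The optimal predictor for source $i$ \emph{training alone} is
\[
g_i(y\,|\,u,\Sigma)=q_i(y,u,\Sigma)/q_i(u,\Sigma).
\]

\begin{observation}
By Bayes' rule, the predictor that minimizes \eqref{eq:objective} over all measurable functions is
\begin{equation}\label{eq:bayes}
g^\star=\sum_i\alpha_ig_i,\qquad
\alpha_i(u,\Sigma)=\frac{\pi_iq_i(u,\Sigma)}{q(u,\Sigma)},\qquad q=\sum_i\pi_iq_i.
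\end{equation}
\end{observation}

The weight $\alpha_i$ is the posterior probability that the batch came from source $i$. A wide BN layer reveals $\Sigma$ to the classifier, so heads can approximate $g^\star$ (Lemma~\ref{lem:head}). The centered feature $u$ carries the evidence of one sample about the source, while $\Sigma$ carries that of a whole batch.

To measure the latter, let $\chi(W)=\frac12[\tr W/\tau^2-d-\log\det(W/\tau^2)]$ for $W\succ0$, and $\chi(W)=\infty$ otherwise. This function is nonnegative and vanishes only at $\tau^2\Id$. For $V\succeq0$ and $\Sigma\succ0$, define
\begin{align}
G(V,\Sigma)&=\min_{B\in\R^{d\times d}}\Big\{\frac{\|B-V^{1/2}\|_F^2}{2\tau^2}+\chi(\Sigma-B^TB)\Big\},\label{eq:G}\\
J_i(\Sigma)&=\min_{\nu}\big\{\KL(\nu\|P_i)+G(V(\nu),\Sigma)\big\},\label{eq:J}
\end{align}
where $\nu$ ranges over the distributions on $\mathcal X$. Thus $J_i(\Sigma)$ is the cost per sample for source $i$ to produce the covariance $\Sigma$ through atypical inputs and atypical noise. It vanishes exactly at $\Sigma=\Sigma_i$ (Lemma~\ref{lem:ldp}).

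\subsection{Collapse of \texttt{FedAvg} with BN}

We allow $\pi$ to depend on $b$, provided that $-\frac1b\log\pi_i\to r_i<\infty$. For fixed weights, $r_i=0$. The main result is as follows.

\begin{theorem}\label{thm:main}
Let the deployed statistics be admissible with limit $(S^\star,m^\star,\Sigma^\star)$. Put
\[
I_i=r_i+\kappa_iJ_i(\Sigma^\star),\qquad I^\star=\min_iI_i,
\]
and fix any $c>0$. The following statements hold as $b\to\infty$.
\begin{enumerate}
\item[(a)] Let $g^{(b)}$ be any heads with $\mathcal E(g^{(b)})\le e^{-b(I^\star+c)}$. If a single source $i^\star$ attains $I^\star$, then at every test point
\begin{equation}\label{eq:collapse}
\big\|g^{(b)}(\bar u,\bar\Sigma)-g_{i^\star}(\bar u,\bar\Sigma)\big\|_1\to0\quad\text{in probability}.
\end{equation}
If several sources attain $I^\star$, the same holds for the distance to the convex hull of their predictions.
\item[(b)] For every bounded continuous $f:\R^d\to\R^K$, there are heads with $\mathcal E(g^{(b)})\le e^{-b(I^\star-c)}$ for all large $b$ such that, at every test point,
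\[
g^{(b)}(\bar u,\bar\Sigma)\to\operatorname{softmax}f\big(h(x;S^\star)+\zeta\big)\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\emph{Proof:} see Appendix~\ref{app:main}. Random heads that are independent of the deployed statistics are covered by conditioning.

\begin{corollary}\label{cor:acc}
In part (a) with a single minimizer, let $\mathcal Y$ be the set of labels held by source $i^\star$. For every test distribution, the upper limit of the expected testing accuracy is at most $\Pr(y\in\mathcal Y)$.
\end{corollary}

\emph{Proof:} The vector $g_{i^\star}$ vanishes outside $\mathcal Y$ and has an entry of at least $1/K$. Once the distance in \eqref{eq:collapse} is below $1/K$, the predicted label lies in $\mathcal Y$. Dominated convergence over the test points gives the claim. \done

\medskip
Theorem~\ref{thm:main} has several consequences for \texttt{FedAvg+BN}.
\begin{itemize}
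\item First, one client decides the prediction on \emph{every} input, including inputs that clearly belong to other clients. The rates do not involve the labels. Hence, given the trunk, the labels of the other $N-1$ clients have no influence in the limit.
\item Secondly, better optimization of the same objective cannot help. If $I^\star>0$, a training loss above the threshold certifies nothing about the deployed model, and one below it certifies the collapse. This applies to $E=1$ as well, where there is no client drift.
\item Thirdly, better aggregation after training cannot help either. Reweighting, the total-variance correction and recalibration on pooled data change $\Sigma^\star$. Barring ties, they can change which client wins, but one client still wins.
\end{itemize}

\begin{remark}\label{rem:trunk}
The trunk may also be trained. Suppose its architecture is fixed and its weights converge as $b\to\infty$. Then $h$ and $S$ converge uniformly, with a common $\Lambda$. The proofs tolerate this uniform $o(1)$ error, with the rates computed for the limiting trunk. A near-minimizer over trunk and head has a near-optimal head, so part (a) applies to end-to-end training with bounded trunk weights along every convergent subsequence.
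\end{remark}

\section{Relation between Local and Deployed Statistics}\label{sec:relation}

\subsection{Relation in i.i.d.\ Data Case}

The collapse is not shared by centralized training. For $S\in\mathcal S$, let $\phi_S(z)$ be the conditional distribution of $y$ given $h(x;S)+\tau\xi=z$, where $(x,y)\sim P_0$. It is continuous in $z$ and is the Bayes rule for these features. Its accuracy, the best attainable from them, is denoted by $\operatorname{Acc}(S)$.

\begin{property}\label{prop:central}
If the deployed statistics are admissible with limit $(S_0,m_0,\Sigma_0)$, then at every test point
$g_0(\bar u,\bar\Sigma)\to\phi_{S_0}(h(x;S_0)+\zeta)$ in probability.
\end{property}

\emph{Proof:} see Appendix~\ref{app:central}.

Together with Theorem~\ref{thm:main}(a) for $\pi_0=1$, where $I^\star=0$, this shows that centralized BN training deploys the Bayes rule. So does \texttt{FedAvg+BN} on i.i.d.\ data with equal batch sizes, since it has the same objective.

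\subsection{Relation in Non-i.i.d.\ Data Case}

Symmetric data can produce ties among the rates. The next property shows that ties are exceptional, however small the differences between the local covariances may be.

\begin{property}\label{prop:ties}
Consider \texttt{FedAvg+BN} with its moving average, so that $\Sigma^\star=\sum_ip_i\Sigma_i$. Suppose that $\Sigma_1,\dots,\Sigma_N$ are pairwise distinct.
\begin{enumerate}
\item[(a)] A single client attains $I^\star$ for all $(\kappa_1,\dots,\kappa_N)$ outside finitely many hyperplanes.
\item[(b)] Suppose that the trunk has no BN layer, that client $i$ is tied for the minimum, and that $h(x)$ has a density under $P_i$. Then an arbitrarily small reweighting of $P_i$, which preserves $m_i$ and $\Sigma_i$, makes $i$ the only minimizer at the given batch sizes.
\end{enumerate}
\end{property}

\emph{Proof:} The numbers $J_i(\Sigma^\star)$ do not depend on $\kappa$, and at most one of them is zero. Each equation $\kappa_iJ_i(\Sigma^\star)=\kappa_jJ_j(\Sigma^\star)$ therefore defines a hyperplane, which proves (a). For (b), see Appendix~\ref{app:ties}. \done

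\section{Preventing the Collapse}\label{sec:repair}

\subsection{One Synchronized Step per Iteration}

In \cite{wang}, the convergence of \texttt{FedTAN} is inferred by setting the deviation to zero in the bound for \texttt{FedAvg}. This does not cover $E>1$, because the estimate of the term $A_2$ in the proof of that bound requires the first step to be normalized in the same way as the later ones. By \eqref{eq:objective}, \texttt{FedTAN} only multiplies the deviation $\nabla F-\nabla F_0$ by $1-1/E$. It succeeds nonetheless, because the pooled source wins the comparison of rates.

\begin{theorem}\label{thm:tan}
Consider \texttt{FedTAN} with $E\ge2$ and $\frac1b\log E\to r<\infty$. Let the deployed statistics be admissible with limit $(S_0,m_0,\Sigma_0)$, and put
\[
r^\star=\min_{i\in[N]}\kappa_iJ_i(\Sigma_0),
\]
which is positive unless some client has $\Sigma_i=\Sigma_0$. Let the heads satisfy $\mathcal E(g^{(b)})\le e^{-b(\min\{r,r^\star\}+c)}$ for some $c>0$.
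\begin{enumerate}
\item[(a)] If $r<r^\star$, the deployed prediction converges in probability to $\phi_{S_0}(h(x;S_0)+\zeta)$ at every test point. The expected accuracy on $P_0$, with $\zeta=\tau\xi$, tends to $\operatorname{Acc}(S_0)$.
\item[(b)] If $r>r^\star$, the deployed model collapses as in Theorem~\ref{thm:main}(a) to the client or clients that attain $r^\star$.
\end{enumerate}
\end{theorem}

\emph{Proof:} Here $I_0=r$ and $I_i=\kappa_iJ_i(\Sigma_0)$ for $i\in[N]$. Theorem~\ref{thm:main}(a) gives (b), and with Property~\ref{prop:central} it gives the convergence in (a). Predicting the largest entry of $g$ instead of that of $\phi_{S_0}$ loses at most $\|g-\phi_{S_0}\|_1$ in accuracy, so dominated convergence completes the proof. \done

\begin{remark}
The hypothesis on the statistics holds if the moving average is updated in the synchronized steps only, which costs nothing. The algorithm in \cite{wang} updates it in all steps. For fixed $E$, its limit then has $\Sigma^\star=\lambda\Sigma_0+(1-\lambda)\sum_ip_i\Sigma_i$, where $\lambda=\rho(1-\rho)^{E-1}/(1-(1-\rho)^E)$, and Theorem~\ref{thm:main} decides whether the pooled source still wins.
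\end{remark}

\subsection{One Frozen Step per Iteration}

Layer-wise aggregation takes a number of communication rounds proportional to the depth. It can be avoided by borrowing the frozen statistics of \cite{fixbn,wang} for a single step. Fix any $S^\circ\in\mathcal S$, $m^\circ\in\R^d$ and $\Sigma^\circ\succ0$. Use these constants in the first local step and for inference, and keep local BN in the other steps. The objective becomes
\[
F=\frac1EF^\circ+\Big(1-\frac1E\Big)\sum_{i=1}^Np_iF_i,
\]
where $F^\circ$ is the cross-entropy of the deployed model on $P_0$ with $\zeta=\tau\xi$.

\begin{theorem}\label{thm:frozen}
For this objective and every $b$ and $E$, the deployed accuracy of any head $g$ is at least $\operatorname{Acc}(S^\circ)-\sqrt{2E\,\mathcal E(g)}$.
\end{theorem}

\emph{Proof:} Local batches have $\hat\Sigma=\Sigma^\circ$ with probability zero. On this slice the optimal predictor is therefore $\phi_{S^\circ}(u+m^\circ)$. By Lemma~\ref{lem:head}, the expected divergence $\KL(\phi_{S^\circ}\|g)$ of the deployed model is at most $E\,\mathcal E(g)$. The inequalities of Pinsker and Jensen give $\Ex\|g-\phi_{S^\circ}\|_1\le\sqrt{2E\,\mathcal E(g)}$, which bounds the loss in accuracy. \done

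\section{An Explicit Example}\label{sec:example}

Take $d=1$, $h(x)=x$, $\tau=1$, $N=K\ge2$, equal weights and $\kappa_i=1$. Client $i$ holds class $i$, with $x=\pm a_i$ equally likely. Let $a_i=is$ for $i<N$ and $a_N=A\ge Ns$. Choosing the amplitude nearest to $|z|$ errs only if $|\xi|\ge s/2$, so the Bayes accuracy is arbitrarily close to one for large $s$.

All means are zero, so local centering does not superpose the classes. Moreover, the moving averages of both algorithms converge to the exact global statistics, since $\Sigma^\star=1+\frac1N\sum_ia_i^2=\Sigma_0$.

Some distribution $\nu$ on $\{\pm A\}$ has variance $\Sigma^\star-1\in[0,A^2]$. For this $\nu$ the term $G$ in \eqref{eq:J} vanishes, and hence $J_N(\Sigma^\star)\le\log2$. For $i<N$, every $\nu\ll P_i$ has $V(\nu)\le a_i^2$. In \eqref{eq:G}, either $B^2\ge\Sigma^\star/2$ or $\Sigma^\star-B^2\ge\Sigma^\star/2$, so $J_i(\Sigma^\star)\to\infty$ as $A\to\infty$. Fix $A$ so large that client $N$ has the smallest rate and $\Sigma_i<\Sigma_0<\Sigma_N$ for $i<N$.

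For heads trained to the accuracy required in Theorems~\ref{thm:main}(a) and~\ref{thm:tan}, the limits as $b\to\infty$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
\hline
\textbf{Scheme}&\textbf{Deployed classifier}&\textbf{Testing accuracy}\\\hline
Centralized BN&Bayes rule&$\ge\Pr(|\xi|<s/2)$\\
\texttt{FedTAN}, any fixed $E$&Bayes rule&$\ge\Pr(|\xi|<s/2)$\\
\texttt{FedAvg+BN}, any $E$&always class $N$&$1/N$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

We have shown that an expressive network trained with local BN learns to infer the client from the batch statistics. At deployment it attributes the aggregated statistics to one client and predicts as that client would. \texttt{FedTAN} works in this model because it supplies a better explanation of the deployed statistics, and a very small fraction of synchronized steps is enough for that.

The results assume noisy features and an unrestricted head, and Theorems~\ref{thm:main} and~\ref{thm:tan} let the batch size grow with $d$ fixed. Practical training is likely to stop above the threshold of Theorem~\ref{thm:main}, where the objective does not determine the deployed model. We therefore do not predict particular values such as the 45.9\% in \cite{wang}, which would require an analysis of the implicit bias of the optimizer.

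\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of the Two Regimes}

We use two lemmas, which are proved in the subsequent subsections.

\begin{lemma}\label{lem:head}
Let $\mu$ be a finite Borel measure on the pairs $(u,\Sigma)$, $\Sigma\succeq0$, whose $u$-marginal has a density. Every bounded Borel map into $\R^K$ is an $L^1(\mu)$ limit of logits of heads. Consequently, let $F$ be the cross-entropy under a law of $(y,u,\Sigma)$ in which $u$ has a density, and let $g^\star$ be the conditional distribution of $y$. Then $\mathcal E(g)=\Ex\,\KL(g^\star\|g)$.
\end{lemma}

\begin{lemma}\label{lem:ldp}
The function $J_i$ is finite, continuous and nonnegative on $\{\Sigma\succ0\}$, and it vanishes exactly at $\Sigma_i$. Uniformly on compact subsets of $\R^d\times\{\Sigma\succ0\}$,
\[
\frac1{b_i}\log q_i(u,\Sigma)\to-J_i(\Sigma),\qquad \frac1{b_i}\log q_i(\Sigma)\to-J_i(\Sigma).
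\]
\end{lemma}

Decreasing $c$ strengthens both parts of the theorem. We may thus assume that $I_i\ge I^\star+c$ whenever $I_i>I^\star$. Choose a compact neighborhood $U\subset\{\Sigma\succ0\}$ of $\Sigma^\star$ on which each $\kappa_iJ_i$ varies by at most $c/4$.

Fix a test point, and let $\mathcal K$ be the product of $U$ with the closed unit ball around $h(x;S^\star)+\zeta-m^\star$. By Definition~\ref{def:adm}, the pair $(\bar u,\bar\Sigma)$ has a density bounded by $M_b$, and it lies in $\mathcal K$ with probability tending to one. By Lemma~\ref{lem:ldp}, for large $b$,
\begin{align}
e^{-b(I_i+c/3)}\le\pi_iq_i(u,\Sigma)&\le e^{-b(I_i-c/3)}\quad\text{on }\mathcal K,\label{eq:twosided}\\
\sum_i\pi_i\int_Uq_i(\Sigma)\,d\Sigma&\le e^{-b(I^\star-c/3)}.\label{eq:rare}
\end{align}

\underline{\textbf{Part (a)}}: By Lemma~\ref{lem:head}, Pinsker's inequality and \eqref{eq:twosided},
\[
e^{-b(I^\star+c)}\ge\frac12\int\|g^{(b)}-g^\star\|_1^2\,q\ge\frac12e^{-b(I^\star+c/3)}\int_{\mathcal K}\|g^{(b)}-g^\star\|_1^2\,du\,d\Sigma.
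\]
It follows that
\[
\Ex\big[\mathbf 1_{\mathcal K}(\bar u,\bar\Sigma)\,\|g^{(b)}(\bar u,\bar\Sigma)-g^\star(\bar u,\bar\Sigma)\|_1^2\big]\le2M_be^{-2bc/3}\to0.
\]
By \eqref{eq:twosided} again, every source with $I_i>I^\star$ has $\alpha_i\le e^{-bc/3}$ on $\mathcal K$. Substituting this into \eqref{eq:bayes} proves (a).

\underline{\textbf{Part (b)}}: Let $g^\star$ be uniform where $q=0$. For $\delta\in(0,1)$, define
\[
\tilde g(u,\Sigma)=
\begin{cases}
\operatorname{softmax}f(u+m^\star),&\Sigma\in U,\\
(1-\delta)g^\star(u,\Sigma)+\delta/K,&\Sigma\notin U.
\end{cases}
\]
Its logarithm is bounded. By \eqref{eq:rare},
\[
\Ex\,\KL(g^\star\|\tilde g)\le(2\|f\|_\infty+\log K)\,e^{-b(I^\star-c/3)}-\log(1-\delta).
\]
Choose $\delta$ so that $-\log(1-\delta)\le e^{-bI^\star}$. Let $\mu$ be the sum of the training law of $(u,\Sigma)$ and Lebesgue measure on $\mathcal K_b=\{\|u\|\le b\}\times U$. Lemma~\ref{lem:head} gives a head $g^{(b)}$ whose logits are within $\min\{e^{-bI^\star},1/(bM_b)\}$ of $\log\tilde g$ in $L^1(\mu)$. This head does not depend on the test point.

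Cross-entropy is Lipschitz in the logits, so $\mathcal E(g^{(b)})\le e^{-b(I^\star-c)}$ for large $b$. Also $\mathcal K\subset\mathcal K_b$ for large $b$, so the expected error of the deployed logits on the event $(\bar u,\bar\Sigma)\in\mathcal K$ is at most $1/b$. Finally, $\bar u+m^\star\to h(x;S^\star)+\zeta$ in probability and $f$ is continuous, which proves (b). \done

\subsection{Proof of Lemma \ref{lem:head}}

Let $\mathcal W=\{e_j+e_k:1\le j\le k\le d\}$, where the $e_j$ are the coordinate vectors. For each $w\in\mathcal W$, take two channels \eqref{eq:channel} with weights $w$ and $2w$, unit scale and zero shift. If $w^Tu\ne0$, the ratio of their outputs is
\[
\sqrt{(w^T\Sigma w+\epsilon)/(w^T\Sigma w+\epsilon/4)},
\]
which is strictly decreasing in $w^T\Sigma w$. The two outputs thus determine $w^T\Sigma w$ and then $w^Tu$. These values, over $w\in\mathcal W$, determine $(u,\Sigma)$ linearly. Hence, outside a $\mu$-null set, $(u,\Sigma)$ is a Borel function of the $d(d+1)$ channel outputs.

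By \cite[Theorem 1]{hornik}, networks with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of every finite measure on a Euclidean space. Applying this to the image of $\mu$ under the channels, with the activation $\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$, proves the first claim.

For the second claim, the predictor $(1-\delta)g^\star+\delta/K$ has a bounded logarithm and a loss of at most $F(g^\star)-\log(1-\delta)$. As cross-entropy is Lipschitz in the logits, the infimum of $F$ over heads equals $F(g^\star)$. Since $F(g)-F(g^\star)=\Ex\,\KL(g^\star\|g)$, the claim follows. \done

\subsection{Proof of Lemma \ref{lem:ldp}}\label{app:ldp}

\underline{\textbf{Reduction to a Gaussian matrix}}: Write $n=b_i$ and condition on the samples $(x_k,y_k)_{k\le n}$. For $j=1$, choose an orthonormal basis of $\{v\in\R^n:\sum_kv_k=0\}$. For $j=2$, choose one of its subspace $\{v_1=0\}$. Let $Z$ be the $(n-j)\times d$ matrix with rows $\sum_kv_kz_k^T$, where $v$ runs through the basis. Its entries are independent Gaussians of variance $\tau^2$. Denote its mean by $H$, and put $V_n=H^TH/n$.

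For $j=1$, we have $\hat\Sigma=Z^TZ/n$ and $V_n=V(\hat\nu)$, and $Z$ is independent of $\hat m$. For $j=2$, put $a=h(x_1;S(\hat\nu))-m(\hat\nu)$. Then $u=z_1-\hat m$ is independent of $Z$, and
\begin{equation}\label{eq:decomp}
u\sim\mathcal N\big(a,\tau^2(1-\tfrac1n)\Id\big),\qquad
\hat\Sigma=\frac{Z^TZ}{n}+\frac{uu^T}{n-1},\qquad
V_n=V(\hat\nu)-\frac{aa^T}{n-1}.
\end{equation}

\underline{\textbf{Density of $Z^TZ/n$}}: Multiplying $Z$ on the left by an orthogonal matrix, we may assume that the first $d$ rows of $H$ form $\sqrt n\,V_n^{1/2}$ and that the others vanish. Thus $Z^TZ/n=B^TB+W$. Here $B$ is a $d\times d$ Gaussian matrix with mean $V_n^{1/2}$ and independent entries of variance $\tau^2/n$. The matrix $W$ is an independent Wishart matrix with $k=n-j-d$ degrees of freedom and scale $\tau^2\Id/n$. With $n_0=2d+1+j$, its density is
\begin{equation}\label{eq:wishart}
c_n\exp\Big(-(n-n_0)\chi(W)-\frac{n_0}2\big(\tr W/\tau^2-d\big)\Big),\qquad
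c_n=\frac{(n/2)^{kd/2}e^{-nd/2}}{\tau^{d(d+1)}\Gamma_d(k/2)},
\end{equation}
where $\Gamma_d$ is the multivariate gamma function. Stirling's formula gives $\log c_n=O(\log n)$. Now define
\[
\psi(B,V,C)=\exp\Big(-\frac{\|B-V^{1/2}\|_F^2}{2\tau^2}-\chi(C-B^TB)\Big).
\]
This function is continuous, because $e^{-\chi}$ tends to zero at the boundary of the positive definite cone. It vanishes unless $\|B\|_F^2\le\tr C$. For $C\succ0$, its maximum over $B$ is $e^{-G(V,C)}>0$, so $G$ is finite and continuous.

Let $\omega_n(C\,|\,V)$ be the density of $Z^TZ/n$ when $V_n=V$. Uniformly for $(V,C)$ in compact sets with $C\succ0$,
\begin{equation}\label{eq:omega}
\omega_n(C\,|\,V)=e^{O(\log n)}\int\psi(B,V,C)^{n-n_0}\,dB=e^{-nG(V,C)+o(n)}.
\end{equation}
The first equality follows from \eqref{eq:wishart}, since the factors with exponent $n_0$ are bounded above and below where $\psi>0$. In the second, the upper bound holds because the domain is bounded. For the lower bound, fix $t>0$. By uniform continuity, $\psi\ge e^{-G-t}$ on a ball around a maximizer, with a radius that depends only on $t$ and the compact set.

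\underline{\textbf{Averaging over the inputs}}: The vector $a$ is bounded. Hence the density of $u$ in \eqref{eq:decomp} is bounded above and below on compact sets, and both rank-one terms are $O(1/n)$ there. By \eqref{eq:omega} and the uniform continuity of $G$ on compact sets, both $q_i(u,\Sigma)$ and $q_i(\Sigma)$ equal
\[
e^{o(n)}\,\Ex\exp\big(-nG(V(\hat\nu),\Sigma)\big).
\]
Sanov's theorem and Varadhan's lemma \cite[Theorems 6.2.10 and 4.3.1]{dz} state that, for every bounded weakly continuous functional $\Phi$,
\[
\frac1n\log\Ex e^{-n\Phi(\hat\nu)}\to-\inf_\nu\{\KL(\nu\|P_i)+\Phi(\nu)\}.
\]
Assumption~\ref{ass:trunk} makes $V(\nu)$ bounded and weakly continuous, so the limit here is $-J_i(\Sigma)$. The functions $G(V(\nu),\cdot)$ are equicontinuous on compact sets. Therefore, the convergence is locally uniform and $J_i$ is continuous.

The minimum in \eqref{eq:J} is attained by compactness and lower semicontinuity. It is zero exactly when $\nu=P_i$, $B=V(P_i)^{1/2}$ and $\Sigma-B^TB=\tau^2\Id$, that is, when $\Sigma=\Sigma_i$. \done

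\section{Proof of Property \ref{prop:central}}\label{app:central}

We use Appendix~\ref{app:ldp} with $i=0$, $n=b_0$ and $j=2$, before the rotation of $Z$. Let $Q$ be the joint law of the samples, $u$ and $Z$. We compare it with a law $\tilde Q$ that has the same samples and under which, given the samples, $u$ and $Z$ are independent Gaussians as follows:
\begin{itemize}
\item $u$ has mean $h(x_1;S_0)-m_0$ and covariance $\tau^2\Id$;
\item $Z$ has the same covariance as under $Q$, and its mean $\tilde H$ is built like $H$ from the vectors $h(x_k;S(\nu'))$, $k\ge2$, where $\nu'$ is the empirical distribution of $x_2,\dots,x_n$.
\end{itemize}
Under both laws, define $\hat\Sigma$ by \eqref{eq:decomp}. Under $\tilde Q$, the pair $(y_1,u)$ is independent of $Z$. Hence the conditional distribution of $y_1$ given $(u,\hat\Sigma)$ is exactly $\phi_{S_0}(u+m_0)$.

Write $\log(dQ/d\tilde Q)=\ell_u+\ell_Z$ for the contributions of $u$ and $Z$. Fix $t>0$ and a closed ball $\mathcal B$ of positive radius around the limit of $\bar u$. For large $n$, we have $|\ell_u|\le t/2$ whenever $u\in\mathcal B$ and $\hat\nu$ lies in a small weak neighborhood of $P_0$. By Sanov's theorem, the latter condition fails with exponentially small probability.

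Given the samples, $\ell_Z$ is Gaussian under either law, with variance $\sigma^2=\|H-\tilde H\|_F^2/\tau^2$ and mean $\pm\sigma^2/2$. Since $\operatorname{TV}(\hat\nu,\nu')\le1/n$, Assumption~\ref{ass:trunk} gives $\sigma^2\le\Lambda^2/(n\tau^2)$. Thus, for some $c'>0$ and all large $n$, the event
\[
\mathcal A=\{u\in\mathcal B,\ |\ell_u+\ell_Z|>t\}
\]
has probability at most $e^{-c'n}$ under both laws.

Let $\tilde q$ be the density of $(y_1,u,\hat\Sigma)$ under $\tilde Q$. Let $\varrho$ be the density of $(u,\hat\Sigma)$ under the restriction of $Q+\tilde Q$ to $\mathcal A$, so that $\int\varrho\le2e^{-c'n}$. Almost everywhere on $\{u\in\mathcal B\}$,
\[
\sum_y|q_0(y,u,\Sigma)-\tilde q(y,u,\Sigma)|\le(e^t-1)q_0(u,\Sigma)+\varrho(u,\Sigma).
\]
Normalizing the two vectors gives, where $q_0>0$,
\begin{equation}\label{eq:postdiff}
\|g_0(u,\Sigma)-\phi_{S_0}(u+m_0)\|_1\le2(e^t-1)+2\varrho(u,\Sigma)/q_0(u,\Sigma).
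\end{equation}
As $J_0(\Sigma_0)=0$, Lemma~\ref{lem:ldp} provides a neighborhood $U$ of $\Sigma_0$ such that $q_0\ge e^{-c'n/2}$ on $\mathcal B\times U$ for large $n$. The pair $(\bar u,\bar\Sigma)$ lies in this set with probability tending to one. On that event, the last term of \eqref{eq:postdiff} has expectation at most $4M_be^{-c'n/2}\to0$. Since $t$ is arbitrary, $\phi_{S_0}$ is continuous and $\bar u+m_0\to h(x;S_0)+\zeta$ in probability, the property follows. \done

\section{Proofs of the Remaining Properties}

\subsection{Proof of Property \ref{prop:train}}\label{app:train}

Fix $\delta'>0$ and a head with excess below $\delta'$. At given widths, $F$ is continuous in the parameters by dominated convergence, since the logits grow at most linearly in $\|u\|$. With high probability, a wide random BN layer contains channels close to those of this head. Given that layer, a wide random hidden layer contains, with high probability, units close to those of this head padded by zeros. Hence some output layer $v^\circ$ has excess below $2\delta'$.

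Each $F_i$ is convex in the output layer $v$. In a batch of size $n$, the fraction in \eqref{eq:channel} is bounded by $\sqrt n$, so all stochastic gradients are bounded by some $\Gamma$. With learning rate $\eta$, the local iterates of iteration $r$ stay within $\eta E\Gamma$ of the global iterate $v_r$. By convexity, a gradient of $F_i$ at such a point has inner product at least $F_i(v_r)-F_i(v^\circ)-2\eta E\Gamma^2$ with $v_r-v^\circ$. Summing over steps and clients, in which source $i$ has total weight $E\pi_i$, yields
\[
\Ex\|v_{r+1}-v^\circ\|^2\le\Ex\|v_r-v^\circ\|^2-2\eta E\,\Ex[F(v_r)-F(v^\circ)]+5\eta^2E^2\Gamma^2.
\]
The average $\bar v$ of $v_0,\dots,v_{R-1}$ therefore satisfies
\[
\Ex F(\bar v)-F(v^\circ)\le\frac{\|v_0-v^\circ\|^2}{2\eta ER}+\frac52\eta E\Gamma^2,
\]
which tends to zero for $\eta=R^{-1/2}$. Markov's inequality with a small $\delta'$ completes the proof. \done

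\subsection{Proof of Property \ref{prop:adm}}\label{app:adm}

The statistics of a batch converge in probability and have bounded moments of every order, so they converge in $L^2$. Since there are finitely many sources, the sums in \eqref{eq:avg} and the correction term converge in probability. The limiting covariance is at least $\tau^2\Id$.

Pick a batch $t$ with $\lambda_t>0$. Condition on the inputs of all batches, which determine $\bar S$, and on the noise of all other batches. By Appendix~\ref{app:ldp} with $j=1$, the statistics $\hat m_t$ and $\hat\Sigma_t$ are now independent. The first is Gaussian with covariance $\tau^2\Id/n$, where $n=b_{i(t)}$. The density of the second is at most the supremum of \eqref{eq:wishart}, which is at most $c_ne^{n_0d/2}$. Both densities are thus bounded by a power of $b$.

Under this conditioning, $\bar m$ is a translate of $\lambda_t\hat m_t$. Given $\hat m_t$ as well, $\bar\Sigma$ is a translate of $\lambda_t\hat\Sigma_t$, with or without the correction. The joint density of $(\bar m,\bar\Sigma)$ is therefore bounded by a power of $b$. \done

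\subsection{Proof of Property \ref{prop:ties}(b)}\label{app:ties}

At most one rate is zero, so a tied client has $\Sigma_i\ne\Sigma^\star$. Let $T(x)$ collect the monomials of degrees one and two in $h(x)$. Since $h(x)$ has a density, the law of $T$ under $P_i$ gives no mass to hyperplanes. We use a standard fact on exponential families with a bounded nondegenerate statistic \cite{brown}. For $dP_\theta\propto e^{\theta^TT}dP_i$, the map $\theta\mapsto\Ex_{P_\theta}T$ is a diffeomorphism onto the interior of the convex hull of the support of $T$. Moreover, $P_\theta$ is the unique minimizer of $\KL(\cdot\|P_i)$ among the distributions with its mean of $T$.

Let $\nu$ attain $J_i(\Sigma^\star)$. As $\nu\ll P_i$, the point $\Ex_\nu T$ is interior. As $V(\nu)$ depends only on this point, $\nu=P_\theta$ for some $\theta$.

We claim that $\theta\ne0$. Suppose otherwise, put $V=V(P_i)\succ0$, and let $B$ attain $G(V,\Sigma^\star)$. If $B=V^{1/2}$, stationarity in \eqref{eq:G} gives $\nabla\chi(\Sigma^\star-V)=0$, and thus $\Sigma^\star=\Sigma_i$, which is excluded. Hence $B\ne V^{1/2}$. Put $B_t=(1-t)V^{1/2}+tB$ and $V_t=B_t^TB_t$, and write $B_t=O_tV_t^{1/2}$ with $O_t$ orthogonal. Testing \eqref{eq:G} with $O_t^TB$ gives
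\[
G(V_t,\Sigma^\star)\le G(V,\Sigma^\star)-(2t-t^2)\,\frac{\|B-V^{1/2}\|_F^2}{2\tau^2}.
\]
A tilt of $P_i$ with parameter $O(t)$ has covariance $V_t$ and divergence $O(t^2)$. For small $t>0$, this contradicts the optimality of $\nu=P_i$.

The exponential of a nonconstant polynomial cannot agree with a polynomial on a set of positive measure. Hence the component $f$ of $d\nu/dP_i$ orthogonal to $1$ and $T$ in $L^2(P_i)$ is bounded and nonzero. For small $t>0$, the distribution $P_i'=(1+tf)P_i$ has the same $m_i$ and $\Sigma_i$, while
\[
\KL(\nu\|P_i')=\KL(\nu\|P_i)-t\|f\|_{L^2(P_i)}^2+O(t^2).
\]
Thus $J_i(\Sigma^\star)$ strictly decreases, whereas $\Sigma^\star$ and the rates of the other clients are unchanged. \done

\end{document}
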